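# FINITE DIMENSION FORCES RIGIDITY IN WASSERSTEIN PROXIMAL DYNAMICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A family of laws solves a Wasserstein proximal problem exactly if it is invariant under the unrestricted update for every step size. Existing rigidity theorems assume that the family is radial and indexed by mean and covariance. We assume only that it has finite topological dimension. The setting is a strongly convex quadratic potential and a smooth, strictly convex internal energy whose pressure is convex and has controlled growth. If a finite-dimensional invariant family contains laws of arbitrarily small variance, we prove that the energy is a Shannon or power entropy. For Shannon entropy and for powers $m>1$, every finite-dimensional invariant family consists of possibly degenerate Gaussians or matched q-Gaussians, also when the potential is zero. The second statement is false for the continuous gradient flow. For fiberwise exact mean–covariance sections, we also give a necessary and sufficient classification that covers every differentiable strictly convex energy finite at zero and every quadratic potential.

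## 1 INTRODUCTION

A parametric Wasserstein update is exact only if the unrestricted update stays in the parametric family. We study this property for

$$\mathcal F(\rho)=\int\Phi(\rho)\,dx+\int V\rho\,dx,\qquad \mathsf J_\tau\nu=\operatorname*{arg\,min}_{\mu\in\mathcal P_2(\mathbb R^d)}\Big\{\mathcal F(\mu)+\frac{W_2^2(\mu,\nu)}{2\tau}\Big\},\tag{1}$$

with $\mathcal F=+\infty$ on laws without a density.

Anonymous (2027, Theorem 3) proves that an all-step fiberwise exact family forces $\Phi$ to be a Shannon or power entropy. The family there is the location–scatter orbit of one regular radial generator, and a first-order expansion of $\mathsf J_\tau$ is assumed. Mixtures, skewed families, families with shape parameters and general submanifolds are not covered. This leaves a basic question:

> *Can any other finite-dimensional family, however it is parametrized, be closed under all proximal steps?*

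Section 2 turns a bound on dimension into a bound on spectrum. Section 3 states the classification. Section 4 treats rougher energies for mean–covariance sections. All proofs are in Appendix A.

**Main contributions.**

- **The energy is classified without a shape hypothesis.** For smooth energies with convex pressure (Assumption 1) and strongly convex quadratic $V$, a finite-dimensional invariant family with arbitrarily small variances forces a Shannon or power entropy (Theorem 1(i)).
- **The shape is a conclusion.** For Shannon entropy and powers $m>1$, with $V$ strongly convex quadratic or zero, every finite-dimensional invariant family is Gaussian or q-Gaussian (Theorem 1(ii)).
- **Exact mean–covariance sections are characterized.** For differentiable strictly convex $\Phi$ and quadratic $V$, they exist precisely for Shannon entropy and powers $m>d/(d+2)$. Radiality, a fixed generator and the resolvent expansion are not assumed (Theorem 2).

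**Relation to prior work.** Invariance of q-Gaussians is known for the flow (Ohara and Wada, 2010), for proximal steps from Barenblatt profiles (Carlen and Craig, 2013), and for proximal steps with general covariance (Anonymous, 2027). The moment-matching argument for Gaussians also appears in Peyré (2025), who credits it to Lavenant.

The closest earlier converse besides Anonymous (2027) is Takatsu (2013, Theorem 5.1 and Corollary 5.2). It shows that two prescribed elliptical families are stable under the flow only for power nonlinearities.

Our operator $L$ is the displacement Hessian, diagonalized for isotropic power models by Denzler and McCann (2005) and Seis (2014). Seis (2015) constructs invariant manifolds of the porous medium flow tangent to its eigenspaces. Using Brenier maps from a fixed law as coordinates is the idea of linearized optimal transport (Wang et al., 2013). The new ingredients here are the spectral bound, tangency to infinite order along rays, and the classification they yield.

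## 2 INVARIANT FAMILIES AND SPECTRAL REDUCTION

Write $h=\Phi'$, and let $P(s)=sh(s)-\Phi(s)$ be the pressure.

**Assumption 1 (Convex pressure).** *$\Phi\in C([0,\infty))\cap C^\infty((0,\infty))$, $\Phi(0)=0$, $\Phi''>0$, and $0\le P''\le b\,\Phi''$ for some constant $b$.*

Set $\Phi_1(s)=s\log s$ and $\Phi_m(s)=s^m/(m-1)$. Every finite positive combination of the $\Phi_m$ with $m\ge1$ satisfies Assumption 1. We say that $\Phi$ has *type $m$* if it is a positive multiple of $\Phi_m$ plus a linear function.

Let $\mathcal Q_m$ be the set of invertible affine images of the density proportional to $(1-(m-1)|x|^2)_+^{1/(m-1)}$, read as $e^{-|x|^2}$ for $m=1$. Let $\overline{\mathcal Q}_m$ also include singular affine images.

**Definition 1.** A nonempty set $\mathcal Q\subset\mathcal P_2(\mathbb R^d)$ is

- *invariant* if $\mathsf J_\tau\mathcal Q\subset\mathcal Q$ for all $\tau>0$;
- *of dimension at most $N$* if each $W_2$-compact subset has covering dimension at most $N$;
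- *concentrating* if $\inf_{\nu\in\mathcal Q}\operatorname{tr}\operatorname{Cov}(\nu)=0$.

Covering dimension is at most Hausdorff dimension (Hurewicz and Wallman, 1941). Hence every family with a locally $\alpha$-Hölder parametrization by a subset of $\mathbb R^k$ is finite-dimensional.

### 2.1 COORDINATES AT THE EQUILIBRIUM

Let Assumption 1 hold and let $V$ be strongly convex and quadratic. After a rigid motion and removal of a constant,
$$V=\tfrac12x\cdot Hx,\qquad H=\operatorname{diag}(\kappa_1,\dots,\kappa_d),\qquad 0<\kappa_1\le\dots\le\kappa_d.$$
The minimizer $\pi$ of $\mathcal F$ satisfies $h(\pi)=c-V$ on $\Omega=\{\pi>0\}$, which is an open ellipsoid or $\mathbb R^d$. On $\Omega$ define

$$a=P'(\pi),\qquad \beta=\frac{\pi P''(\pi)}{P'(\pi)},\qquad\omega=\frac\pi a,\qquad Lf=-a\Delta f+\nabla V\cdot\nabla f.\tag{2}$$

Then $\nabla\pi=-\omega\nabla V$, $\nabla a=-\beta\nabla V$, and $\omega Lf=-\operatorname{div}(\pi\nabla f)$.

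Let $\mathcal D=\{f\in H^1_{\rm loc}(\Omega):\int\pi|\nabla f|^2<\infty\}$. Let $\mathcal H$ be $\mathcal D$ modulo constants, with inner product $\langle f,g\rangle=\int\pi\nabla f\cdot\nabla g$. By Lemma 1, $\mathcal H$ is the orthogonal sum of finite-dimensional eigenspaces $\mathcal H_\lambda$ of $L$.

Write the Brenier map from $\pi$ to $\nu$ as $\mathrm{id}+\nabla\varphi_\nu$, with $\varphi_\nu\in\mathcal H$. Let $\Lambda(\nu)$ be the set of eigenvalues at which $\varphi_\nu$ has a nonzero component, and let $C(\nu)$ be the span of those components.

**Proposition 1 (Dimension bounds the spectrum).** *In this setting, if $\mathcal Q$ is invariant and has dimension at most $N$, then $\#\Lambda(\nu)\le N$ for every $\nu\in\mathcal Q$.*

**Interpretation.** One long step brings $\nu$ close to $\pi$ without erasing any of its modes. Further steps act there like the resolvents $(1+tL)^{-1}$. By varying $n$ step sizes, one moves $n$ modes independently.

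## 3 MAIN RIGIDITY THEOREM: FINITE DIMENSION DETERMINES THE FAMILY

**Theorem 1 (Classification of finite-dimensional invariant families).** *Let $d\ge1$, let $\Phi$ satisfy Assumption 1, and let $V$ be strongly convex and quadratic. Let $\mathcal Q$ be invariant and finite-dimensional.*

*(i) If $\mathcal Q$ is concentrating, then $\Phi$ has type $m$ for some $m\ge1$.*

*(ii) If $\Phi$ has type $m\ge1$, then $\mathcal Q\subset\overline{\mathcal Q}_m$. This part also holds for $V=0$.*

*Conversely, if $\Phi$ has type $m\ge1$, then $\mathcal Q_m$ is invariant, finite-dimensional and concentrating.*

**How the rigidity arises.** Proposition 1 confines suitable orbits near $\pi$ to finitely many modes. A relation between Taylor coefficients that survives every step also survives every inverse step. A long step followed by a long inverse step is asymptotically a homothety in the coordinates $\varphi$. The relations therefore hold to infinite order along rays.

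For a concentrating family, one of these rays consists of dilations, and this forces $\beta$ to be constant. The eigenfunctions are then polynomials. A mode of degree $n$ generates one of degree $2n-2$, so the largest degree is at most $2$.

## 4 EXACT SECTIONS UNDER MINIMAL REGULARITY

Following Anonymous (2027), a section $\theta\mapsto q_\theta$ of a statistic $S$ is *all-step fiberwise exact* if

$$\mathcal F(q_{S\mu})+\frac{W_2^2(q_{S\mu},q_\theta)}{2\tau}\le\mathcal F(\mu)+\frac{W_2^2(\mu,q_\theta)}{2\tau}\qquad\text{for all }\mu,\theta,\tau.\tag{3}$$

When the minimizer in (1) is unique, taking $\mu=\mathsf J_\tau q_\theta$ shows that the section is invariant. Theorem 1 thus applies to finite-dimensional exact sections of arbitrary statistics.

For the mean–covariance statistic, Assumption 1 can be dropped. Call a density *admissible* if it has finite second moment and $\Phi(\rho)\in L^1$.

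**Theorem 2 (Exact mean–covariance sections).** *Let $\Phi\in C([0,\infty))\cap C^1((0,\infty))$ be strictly convex with $\Phi(0)=0$, and let $V$ be any quadratic polynomial. A section of admissible densities, indexed by all means and all positive definite covariances, satisfies (3) for all admissible $\mu$ if and only if $\Phi$ has type $m>d/(d+2)$ and the section is $\mathcal Q_m$.*

Sufficiency combines Gelbrich (1990) with the known Rényi extremal property (Johnson and Vignat, 2007). The new part is necessity without structural assumptions on the section.

## 5 WHAT THE HYPOTHESES EXCLUDE

**Concentration cannot be omitted from (i).** For every $\Phi$ in Assumption 1, the translates of $\pi$ form an invariant family (Appendix A.3).

**One step size is not enough.** The orbit of any law under a single map $\mathsf J_\tau$ is countable, hence zero-dimensional.

**The continuous flow is less rigid.** For Shannon entropy, the flow preserves the finite-dimensional family of mixtures of $k$ Gaussians. By (ii), the orbit of any non-Gaussian mixture under all proximal steps is infinite-dimensional. No finite number of extra parameters makes such a model exact.

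## 6 CONCLUSION

Under convex pressure and strongly convex quadratic confinement, a concentrating invariant family of finite dimension exists only for Shannon and power entropies. Its radial shape and fixed generator then follow from invariance.

## LIMITATIONS

Theorem 1 does not cover fast diffusion or nonzero singular Hessians, and part (i) does not cover $V=0$. In those cases the energy classification is given only for mean–covariance sections, by Theorem 2. We do not classify nonconcentrating families for general $\Phi$.

## REFERENCES

L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.

Anonymous. Structural compatibility enables exact solvability in Wasserstein proximal dynamics. Submitted to ICLR, 2027.

E. A. Carlen and K. Craig. Contraction of the proximal map and generalized convexity of the Moreau–Yosida regularization in the 2-Wasserstein metric. *Math. Mech. Complex Syst.*, 1:33–65, 2013.

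J. Denzler and R. J. McCann. Fast diffusion to self-similarity: complete spectrum, long-time asymptotics, and numerology. *Arch. Ration. Mech. Anal.*, 175, 2005.

M. Gelbrich. On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. *Math. Nachr.*, 147:185–203, 1990.

W. Hurewicz and H. Wallman. *Dimension Theory*. Princeton, 1941.

O. Johnson and C. Vignat. Some results concerning maximum Rényi entropy distributions. *Ann. Inst. H. Poincaré B*, 43:339–351, 2007.

A. Ohara and T. Wada. Information geometry of q-Gaussian densities and behaviors of solutions to related diffusion equations. *J. Phys. A*, 43:035002, 2010.

G. Peyré. Optimal transport for machine learners. arXiv:2505.06589, 2025.

C. Seis. Long-time asymptotics for the porous medium equation: the spectrum of the linearized operator. *J. Differential Equations*, 256, 2014.

C. Seis. Invariant manifolds for the porous medium equation. arXiv:1505.06657, 2015.

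A. Takatsu. Behaviors of φ-exponential distributions in Wasserstein geometry and an evolution equation. *SIAM J. Math. Anal.*, 45:2546–2556, 2013.

C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

W. Wang, D. Slepčev, S. Basu, J. Ozolek, and G. Rohde. A linear optimal transportation framework for quantifying and visualizing variations in sets of images. *Int. J. Comput. Vis.*, 101, 2013.

## A COMPLETE PROOFS

Sections A.1–A.6 use the setting of Section 2.1.

### A.1 STANDARD FACTS

Assumption 1 makes $\Phi$ superlinear and doubling at infinity. It also gives $sP'\ge P$, which implies McCann's displacement convexity condition. We use the following consequences (Ambrosio et al., 2008, Theorem 4.1.2, Section 9.3, Lemma 10.1.2 and Section 10.4).

The minimizer $\mu=\mathsf J_\tau\nu$ exists and is unique. For every $\sigma$,

$$(1+\kappa_1\tau)W_2^2(\mu,\sigma)+W_2^2(\mu,\nu)+2\tau\mathcal F(\mu)\le W_2^2(\sigma,\nu)+2\tau\mathcal F(\sigma).\tag{4}$$

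If $S$ is the Brenier map from $\mu$ to $\nu$, then in distributions

$$\nabla P(\mu)+\mu\nabla V=\tau^{-1}(S-\mathrm{id})\mu.\tag{5}$$

Adding (4) for two pairs $(\tau,\nu)$ shows that $\mathsf J_\tau\nu$ is jointly continuous. Inequality (4) also gives $\mathsf J_\tau\nu\to\nu$ as $\tau\downarrow0$. These facts hold for $V=0$ with $\kappa_1=0$.

Take $\sigma=\pi$ in (4) and use $W_2^2(\pi,\nu)-W_2^2(\mu,\nu)\le2W_2(\pi,\nu)W_2(\pi,\mu)$. With $\epsilon=W_2(\nu,\pi)/\tau$, this gives

$$W_2(\mu,\pi)\le2\epsilon/\kappa_1,\qquad\mathcal F(\mu)-\mathcal F(\pi)\le2\epsilon^2/\kappa_1,\qquad W_2(\mu,\nu)\le\tau\epsilon.\tag{6}$$

The map $\nu\mapsto\varphi_\nu\in\mathcal H$ is continuous, because the Brenier maps converge in probability (Villani, 2009, Corollary 5.23) and their $L^2(\pi)$ norms converge.

Let $g=(\Phi^*)'$, which is $h^{-1}$ extended by zero below $h(0+)$. Then $\pi=g(c-V)$. Since $h(s)\ge h(1)+P'(1)\log s$ for $s\le1$, the density $\pi$ has at most Gaussian tails.

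### A.2 LINEARIZATION AT THE EQUILIBRIUM

**Lemma 1.** *We have $\mathcal D\subset L^2(\omega)$. For the squared norm $\int\pi|\nabla f|^2+\int\omega f^2$, the embedding is compact and $C_c^\infty(\mathbb R^d)$ is dense. Hence $\mathcal H=\bigoplus\mathcal H_\lambda$, where the eigenvalues are positive, have finite multiplicity and tend to infinity. Each $\psi\in\mathcal H_\lambda$, normalized by $\int\omega\psi=0$, is smooth in $\Omega$ and satisfies*

$$\langle f,\psi\rangle=\lambda\int\omega f\psi\qquad(f\in\mathcal D).\tag{7}$$

*Proof.* Write $x=ry$ with $V(y)=\frac12$ and $0\le r<R$. The function $a$ is nonincreasing in $r$. If $R<\infty$, then $h(0+)$ is finite, so $P'(0+)=0$. In all cases $a/r^2\to0$ as $r\to R$.

Put $p=\pi r^{d-1}$. For $r\ge r_0$, with $r_0$ close to $R$,
$$-p'=\omega r^d\big(1-(d-1)a/r^2\big)\ge\tfrac12\omega r^d.$$
If $f\in\mathcal D$ is bounded and vanishes for $r\le r_0$, integration by parts on almost every ray gives
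$$\tfrac12\int\omega r^df^2\,dr\le2\int pf\,\partial_rf\,dr\le2\Big(\int\omega r^df^2\,dr\Big)^{1/2}\Big(\int\frac{pa}{r}(\partial_rf)^2\,dr\Big)^{1/2}.$$
Thus $\int\omega f^2\le C\,a(r_0)r_0^{-2}\int\pi|\nabla f|^2$. Truncation removes the boundedness assumption. The constant tends to zero as $r_0\to R$, so a cutoff and Rellich's theorem give the inclusion and compactness.

For density, it suffices to approximate bounded $f$. If $\Omega=\mathbb R^d$, cut off and mollify. Otherwise $f(\theta\,\cdot)$ is $H^1$ near $\overline\Omega$ for $\theta<1$, so it can be mollified. As $\theta\uparrow1$, these functions stay bounded in $\mathcal D$ because $\pi(x/\theta)\le\pi(x)$, and they converge weakly to $f$. This suffices, since weak and strong closures of a subspace agree. The spectral theorem and interior elliptic regularity give the remaining claims. ∎

**Lemma 2.** *The following limits hold weakly in $\mathcal H$.*

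*(a) $\tau\varphi_{\mathsf J_\tau\nu}\rightharpoonup L^{-1}\varphi_\nu$ as $\tau\to\infty$.*

*(b) If $\epsilon_n\downarrow0$, $\varphi_{\nu_n}/\epsilon_n\rightharpoonup\varphi$ and $\tau_n\to t\in(0,\infty)$, then $\varphi_{\mathsf J_{\tau_n}\nu_n}/\epsilon_n\rightharpoonup(1+tL)^{-1}\varphi$.*

*Proof.* In (a), take $\tau_n\to\infty$, $\nu_n=\nu$ and $\epsilon_n=1/\tau_n$. In both cases let $\mu_n=\mathsf J_{\tau_n}\nu_n$, let $S_n$ be the map in (5), and set
$$u_n=\frac{\mu_n-\pi}{\epsilon_n},\qquad\xi_n=\frac{S_n-\mathrm{id}}{\tau_n\epsilon_n}.$$
By (6), along a subsequence $\varphi_{\mu_n}/\epsilon_n\rightharpoonup\chi$. Also $\xi_n$ is bounded in $L^2(\mu_n)$, so we may assume $\xi_n\mu_n\to\xi\pi$ in distributions with $\xi\in L^2(\pi)$ (Ambrosio et al., 2008, Theorem 5.4.4). Taylor's formula gives $\int\zeta u_n\to\langle\zeta,\chi\rangle$ for $\zeta\in C_c^\infty(\mathbb R^d)$.

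*Compactness of $u_n$.* Put $z=c-V$ and $e_n=\Phi(\mu_n)+\Phi^*(z)-z\mu_n\ge0$. Then $\int e_n=\mathcal F(\mu_n)-\mathcal F(\pi)=O(\epsilon_n^2)$. For any $M>0$, Fenchel's inequality at $z\pm M\epsilon_n$ gives
$$|u_n|\le\frac{e_n}{M\epsilon_n^2}+\frac{g(z+M\epsilon_n)-g(z-M\epsilon_n)}{\epsilon_n}.$$
The first term has integral $O(1/M)$. For fixed $M$, the second is bounded on compact subsets of $\Omega$. Hence $u_n$ is locally uniformly integrable, and a subsequence converges weakly in $L^1_{\rm loc}(\Omega)$ to some $u$.

If $\Omega$ is bounded, let $z_0=h(0+)$. The image of Lebesgue measure under $z$ has bounded density near $z_0$. Therefore, for small $\eta>0$,
$$\limsup_n\int_{\{z<z_0+\eta\}}|u_n|\le C/M+CMg(z_0+\eta).$$
Letting $\eta\to0$ and then $M\to\infty$ shows that no mass remains on or outside $\partial\Omega$. So in all cases

$$\int_\Omega\zeta u=\langle\zeta,\chi\rangle\qquad(\zeta\in C_c^\infty(\mathbb R^d)).\tag{8}$$

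*The limiting equation.* On $\Omega$, the bound $0\le P''\le b\Phi''$ gives
$$0\le P(\mu_n)-P(\pi)-a(\mu_n-\pi)\le b\,e_n.$$
Subtract $\nabla P(\pi)+\pi\nabla V=0$ from (5) and divide by $\epsilon_n$. In the limit, $\nabla(au)+u\nabla V=\pi\xi$ in $\Omega$. For $f=u/\omega$ this reads $\nabla f=\xi$, so $f\in\mathcal D$. By density, (8) extends to $\zeta\in\mathcal D$. Together with (7), it gives $\langle f,\psi\rangle=\lambda\langle\chi,\psi\rangle$ for $\psi\in\mathcal H_\lambda$. Thus $f=L\chi$.

In (a), $\xi_n=S_n-\mathrm{id}$, and stability of optimal plans gives $f=\varphi_\nu$. In (b),
$$\int\zeta\,d(\nu_n-\mu_n)=\tau_n\epsilon_n\int\nabla\zeta\cdot\xi_n\,d\mu_n+O(\epsilon_n^2)$$
gives $\varphi-\chi=tf$. In each case $\chi$ is the claimed limit, so the whole sequence converges. ∎

For a finite, possibly empty, sequence $\mathbf t=(t_1,\dots,t_n)$ of positive steps, put
$$\nu_{\mathbf t,\tau}=\mathsf J_{t_n}\cdots\mathsf J_{t_1}\mathsf J_\tau\nu,\qquad\varphi_{\mathbf t,\tau}=\varphi_{\nu_{\mathbf t,\tau}}.$$
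Lemma 2 gives, locally uniformly in $\mathbf t$,

$$\tau\varphi_{\mathbf t,\tau}\rightharpoonup\prod_j(1+t_jL)^{-1}L^{-1}\varphi_\nu\qquad(\tau\to\infty).\tag{9}$$

### A.3 PROOF OF PROPOSITION 1

Let $\lambda_1,\dots,\lambda_n\in\Lambda(\nu)$ be distinct. The limit (9) multiplies the corresponding components of $\varphi_\nu$ by
$$\Theta_i(\mathbf t)=\lambda_i^{-1}\prod_{j=1}^n(1+t_j\lambda_i)^{-1}.$$
The Jacobian $\partial_j\log\Theta_i=-(\lambda_i^{-1}+t_j)^{-1}$ is a Cauchy matrix, invertible when the $t_j$ are distinct. So $\Theta$ is injective on some closed $n$-cube, and its image has interior.

By (9), the fibers of the continuous map $\mathbf t\mapsto\nu_{\mathbf t,\tau}\in\mathcal Q$ on this cube have diameters tending uniformly to zero. Its compact image has arbitrarily fine finite open covers of multiplicity at most $N+1$. For large $\tau$, such a cover pulls back to a cover of the cube in which no set meets two opposite faces. Lebesgue's covering theorem states that a cover of this kind has multiplicity at least $n+1$ (Hurewicz and Wallman, 1941). Hence $n\le N$. ∎

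**A closed family of centered laws.** Both $\mathcal F$ and $W_2^2$ split into a term depending on means and a term depending on centered laws. Hence $\mathsf J_\tau$ commutes with centering. In particular, the translates of $\pi$ form an invariant family.

Centering changes $\varphi_\nu$ by a linear function, and $x_i\in\mathcal H_{\kappa_i}$. Also $\#\Lambda$ is lower semicontinuous. Let $\mathcal Z$ be the closure of the set of centered versions of members of $\mathcal Q$. It follows that

$$\mathcal Z\text{ is invariant and }\sup_{\nu\in\mathcal Z}\#\Lambda(\nu)<\infty.\tag{10}$$

If $\mathcal Q$ is concentrating, then $\delta_0\in\mathcal Z$. From now on, finite dimension is used only through (10).

### A.4 TANGENCY TO INFINITE ORDER

For smooth $\varphi$, put $A=I+\nabla^2\varphi$. Where $A\succ0$, define

$$\mathcal G(\varphi)=A^{-1}\nabla\big[h(\pi/\det A)+V(x+\nabla\varphi)\big].\tag{11}$$

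This is the Wasserstein gradient at $(\mathrm{id}+\nabla\varphi)_\#\pi$, evaluated at $x+\nabla\varphi(x)$. Direct differentiation gives $\mathcal G(0)=0$ and $D\mathcal G(0)\varphi=\nabla L\varphi$.

Let $E$ be the span of finitely many eigenfunctions. Say that $\nu$ is *trapped in $E$* if, for each $\mathbf t$, we have $\varphi_{\mathbf t,\tau}\in E$ for all large $\tau$. By (9), this implies $C(\nu)\subset E$.

**Lemma 3.** *If $\nu$ is trapped in $E$, there is a smooth germ $X:(E,0)\to(E,0)$ with $DX(0)=L$ such that*

$$\operatorname{div}\big(\pi A^{-1}[\mathcal G(\varphi)-\nabla X(\varphi)]\big)=0\tag{12}$$

*as a formal Taylor series in $\varphi\in C(\nu)$, at every point of $\Omega$.*

*Proof. Step 1: local coordinates for inverse steps.* For $\zeta\in C_c^\infty(\Omega)$, fix a compact neighborhood $K\subset\Omega$ of its support. For small $\varphi\in E$ set
$$M_\zeta(t,\varphi)=\int_K\zeta\big(x+\nabla\varphi+t\mathcal G(\varphi)\big)\,\pi\,dx.$$
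Fix $t>0$. If $\mu=\mathsf J_t\sigma$ and $\varphi_\mu,\varphi_\sigma\in E$ are small enough, then

$$M_\zeta(t,\varphi_\mu)=\int\zeta\,d\sigma=M_\zeta(0,\varphi_\sigma).\tag{13}$$

Indeed, $T=\mathrm{id}+\nabla\varphi_\mu$ is monotone on $\Omega$ and has positive definite derivative near $K$. So $\mu\circ T=\pi/\det A$ there, and (5) gives $S\circ T=T+t\mathcal G(\varphi_\mu)$ on $K$.

It remains to see that distant points do not contribute to (13). A monotone map within $\eta$ of the identity on the $3\eta$-neighborhood of a set can enter that set only from its $2\eta$-neighborhood. To check this, suppose $x$ is sent to $y$ in the set and $|x-y|>2\eta$. Monotonicity then fails between $x$ and points near $y+2\eta(x-y)/|x-y|$. Applying this to $S$ and to $\mathrm{id}+\nabla\varphi_\sigma$ proves (13).

Since $\langle\zeta,\varphi\rangle=\int\omega\zeta L\varphi$, we can choose $\dim E$ test functions $\zeta_i$ whose pairings are coordinates on $E$. Let $M=(M_{\zeta_i})_i$. The inverse function theorem defines germs $R_t:(E,0)\to(E,0)$, jointly smooth in $(t,\varphi)$, by
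$$M(0,R_t\varphi)=M(t,\varphi).$$
They satisfy $R_0=\mathrm{id}$ and $DR_t(0)=1+tL$. By (13), for large $\tau$,

$$R_t^{-1}\varphi_{\mathbf t,\tau}=\varphi_{(\mathbf t,t),\tau}.\tag{14}$$

*Step 2: homotheties.* Fix $\theta>0$ and put $G_{\epsilon,\theta}(\varphi)=R_{\theta/\epsilon}(\epsilon\varphi)$. The field $\epsilon\nabla\varphi+\theta\mathcal G(\epsilon\varphi)/\epsilon$ extends smoothly to $\epsilon=0$, with value $\theta\nabla L\varphi$. So $G_{\epsilon,\theta}$ extends smoothly, with $G_{0,\theta}=\theta L$. Therefore, in every finite jet at $0$,

$$R_{\theta/\epsilon}\circ R_{1/\epsilon}^{-1}=G_{\epsilon,\theta}\circ G_{\epsilon,1}^{-1}\longrightarrow\theta\,\mathrm{id}\qquad(\epsilon\downarrow0).\tag{15}$$

*Step 3: relations are homogeneous.* Let $I_k$ be the vector space of $k$-jets at $0$ of smooth functions $f$ on $E$ such that $f(\varphi_{\mathbf t,\tau})=o(\tau^{-k})$ for every $\mathbf t$. The condition depends only on the jet, since $\varphi_{\mathbf t,\tau}=O(1/\tau)$.

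By (14), composition with $R_t^{-1}$ maps $I_k$ into itself. This linear map is injective and $I_k$ is finite-dimensional, so composition with $R_t$ also preserves $I_k$. By (15), $I_k$ is invariant under $f\mapsto f(\theta\,\cdot)$. It therefore contains the homogeneous parts $f_0,\dots,f_k$ of each of its elements.

For each such part, $f_j(\tau\varphi_{\mathbf t,\tau})=o(\tau^{j-k})\to0$. So $f_j$ vanishes at all the limits (9). By A.3, these limits fill an open subset of $C(\nu)$. Thus every jet in $I_k$ vanishes on $C(\nu)$.

*Step 4: the gradient relation.* For any $\zeta$ and $t>0$, let $f(\varphi)=M_\zeta(t,\varphi)-M_\zeta(0,R_t\varphi)$. By (13) and (14), $f\circ R_t^{-1}$ vanishes at $\varphi_{\mathbf t,\tau}$ for large $\tau$. Hence $f\in I_k$ for all $k$, and its Taylor series on $C(\nu)$ is zero.

Differentiate at $t=0$ and set $X=\partial_tR_t|_{t=0}$. After integration by parts, we find that
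$$\int_K\zeta(x+\nabla\varphi)\operatorname{div}\big(\pi A^{-1}[\mathcal G(\varphi)-\nabla X(\varphi)]\big)\,dx$$
has zero Taylor series on $C(\nu)$. A lowest nonzero term in (12) would be orthogonal to every $\zeta$, which is impossible. ∎

### A.5 CONCENTRATION FORCES A POWER LAW

The law $\delta_0$ is not yet known to be trapped, so we first approximate its modes. Note that $\varphi_{\delta_0}=-|x|^2/2$.

**Lemma 4.** *Assume (10) and $\delta_0\in\mathcal Z$. There are a nonzero polynomial $p$ and a formal series $X$ on $C(\delta_0)$ satisfying (12), whose coefficients are smooth on $\Omega$ and annihilated by $p(L)$.*

*Proof.* Let $\mathcal Z_\eta$ consist of those $\nu\in\mathcal Z$ whose component at each $\lambda\in\Lambda(\delta_0)$ is nonzero and makes an angle less than $\eta$ with that of $\delta_0$. Choose $\nu^\eta\in\mathcal Z_\eta$ maximizing $\#\Lambda$.

The limit (9) multiplies each component by a positive number. So for large $\tau$, the law $\nu^\eta_{\mathbf t,\tau}$ lies in $\mathcal Z_\eta$ and its spectrum contains $\Lambda(\nu^\eta)$. By maximality, $\nu^\eta$ is trapped in $\bigoplus_{\lambda\in\Lambda(\nu^\eta)}\mathcal H_\lambda$.

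Rescaling its components gives linear maps $\iota_\eta:C(\delta_0)\to C(\nu^\eta)$. As $\eta\to0$, they converge to the inclusion within the fixed finite-dimensional space $\bigoplus_{\lambda\in\Lambda(\delta_0)}\mathcal H_\lambda$. Compose the germ of Lemma 3 with $\iota_\eta$. Let $X_k^\eta$ be its part of degree $k$, with values normalized as in Lemma 1.

Write
$$p_\eta(y)=\prod_{\lambda\in\Lambda(\nu^\eta)}(1-y/\lambda)=1-y\,q_\eta(y).$$
These polynomials have bounded degrees and coefficients, so along a subsequence $p_\eta\to p$ with $p(0)=1$. Since $p_\eta(L)X_k^\eta=0$, we have $X_k^\eta=q_\eta(L)LX_k^\eta$.

The degree-$k$ part of (12) expresses $LX_k^\eta$ as a differential polynomial in $\iota_\eta\varphi$ and the $X_j^\eta$ with $j<k$. By induction, each $X_k^\eta$ converges in $C^\infty_{\rm loc}(\Omega)$. The limits have the stated properties. ∎

**Lemma 5.** *Assume (10) and $\delta_0\in\mathcal Z$. Then $\beta$ is constant on $\Omega$.*

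*Proof.* Take $p$ and $X$ from Lemma 4, and replace $p(y)$ by $yp(y)$. Put $\ell(z)=h(e^z)$ for $z<\log\pi(0)$. Then $V=c-\ell(\log\pi)$ and $a=\ell'(\log\pi)$.

*Step 1: $\ell$ is an exponential polynomial.* Insert $\varphi=(e^\sigma-1)|x|^2/2$ in (12). Since $A=e^\sigma I$,
$$L\big[\ell(\log\pi-d\sigma)+e^{2\sigma}V-e^\sigma X\big]=0$$
as a series in $\sigma$. So $p(L)$ annihilates $[((-d\partial_z)^j-2^j)\ell](\log\pi)$ for all $j$. By linear combination, it annihilates $[\partial_z^j(d\partial_z+2)\ell](\log\pi)$ for all $j$.

The functions of $\log\pi$ annihilated by $p(L)$ form a finite-dimensional space. Indeed, on an open ray they solve a linear ODE with nonvanishing leading coefficient. Hence $\ell$ solves a nontrivial linear ODE with constant coefficients. It is an exponential polynomial, and we extend it to $\mathbb C$.

Because $\ell'(z)=P'(e^z)$ is bounded as $z\to-\infty$, all its exponents have nonnegative real part. So $d\partial_z+2$ is invertible on $\mathcal K=\operatorname{span}_{\mathbb C}\{\ell^{(j)}:j\ge0\}$. Consequently

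$$p(L)\,[k(\log\pi)]=0\qquad(k\in\mathcal K).\tag{16}$$

*Step 2: $H$ is not scalar.* Regard $a$ as a function of $V$, and put $\mathsf DG=G'-aG''$. For a polynomial $w$,
$$L[G(V)w]=|Hx|^2w\,\mathsf DG-aG'\,(w\operatorname{tr}H+2Hx\cdot\nabla w)+G\,Lw.$$
Let $n=\deg p$. On the ellipsoid $\{V=v\}$, the function $p(L)[G(V)]$ therefore agrees with a polynomial of degree at most $2n$. Its part of degree $2n$ is a fixed nonzero multiple of $\mathsf D^nG(v)|Hx|^{2n}$.

A polynomial vanishing on this ellipsoid is divisible by $V-v$, so its top part is divisible by $V$. But $V$ is irreducible over $\mathbb R$ and is not proportional to $|Hx|^2$. Thus $p(L)[G(V)]=0$ forces $\mathsf D^nG=0$.

In the variable $z$, we have $\mathsf Dk=-(1+\partial_z)(k'/\ell')$. By (16), $\mathsf D^nk=0$ as a meromorphic function for every $k\in\mathcal K$.

Suppose $\ell'(z_0)=0$ for some $z_0\in\mathbb C$. Choose $k=\ell^{(j)}$ with $k'(z_0)\ne0$. Then $\mathsf Dk$ has a pole at $z_0$, and each further application of $\mathsf D$ raises its order. This is a contradiction. So $\ell'$ is a zero-free entire function of exponential type, hence a single exponential. Therefore $\beta=(\ell''/\ell')(\log\pi)$ is constant.

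*Step 3: $H=\kappa I$.* Now $C(\delta_0)$ consists of radial functions. Averaging over $O(d)$, we may assume that $X$ is radial too. A smooth divergence-free radial field on a ball is zero, so (12) gives $\mathcal G=\nabla X$. All Taylor coefficients of $\mathcal G$ on $C(\delta_0)$ thus lie in one finite-dimensional space.

Let $\psi\in C(\delta_0)$, $r=|x|$ and $v=\psi'(r)$. Take $\varphi=(e^\sigma-1)r^2/2+te^\sigma\psi$. The radial component of $\mathcal G(\varphi)$ is $e^{-\sigma}\Gamma_t[\ell(\cdot-d\sigma)]+\kappa e^\sigma(r+tv)$, where
$$\Gamma_t[k]=\frac{\partial_r[k(\log\pi-\log D_t)]}{1+tv'},\qquad D_t=(1+tv')(1+tv/r)^{d-1}.$$
Differentiating in $\sigma$ shows that, for each $k\in\mathcal K$, the $t$-coefficients of $\Gamma_t[k]$ span a finite-dimensional space.

Choose $k\in\mathcal K$ with $k'(z)=e^{\alpha z}$ and $\operatorname{Re}\alpha\ge0$. Then
$$\Gamma_t(r)=\frac{\pi^\alpha D_t^{-\alpha}}{1+tv'}\Big(\frac{\pi'}\pi-\frac{\partial_rD_t}{D_t}\Big).$$
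A finite-dimensional space of functions is determined by finitely many point evaluations. So there are radii $r_i>0$ and functions $e_i$ with
$$\Gamma_t(r)=\sum_ie_i(r)\Gamma_t(r_i)$$
for each $r$ and small $t$. Both sides continue analytically to $\operatorname{Im}t>0$. The right side is bounded near every real $t$ outside a finite set $\Sigma$ that does not depend on $r$.

Suppose $v''\not\equiv0$. On an interval where $v''\neq0$, both $v'$ and $rv'-v$ are strictly monotone. Choose $r$ there with $v'\ne0$, $rv'\ne v$ and $t_0=-1/v'(r)\notin\Sigma$. As $t\to t_0$ vertically, $|\Gamma_t(r)|$ grows like $|t-t_0|^{-2-\operatorname{Re}\alpha}$, a contradiction.

So $v$ is linear, and $C(\delta_0)$ is spanned by $|x|^2$. Thus $|x|^2$ is an eigenfunction modulo constants. Since $L(|x|^2/2)=2V-da$, the function $a$ is affine in $V$. Hence $\beta$ is constant. ∎

### A.6 A POWER LAW FORCES AFFINE TRANSPORT

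**Lemma 6.** *Assume (10), and let $\beta$ be constant on $\Omega$. Then $\mathcal Z\subset\overline{\mathcal Q}_{1+\beta}$.*

*Proof.* Here $a=a(0)-\beta V$ is proportional to $\pi^\beta$, and $\nabla\log\pi=-\nabla V/a$. So $\pi\in\mathcal Q_{1+\beta}$.

The operator $L$ is symmetric on polynomials and does not raise their degree. Polynomials are dense in $L^2(\omega)$, because $\omega$ is compactly supported or Gaussian. So all eigenfunctions are polynomials, and so is each $\varphi_\nu$ with $\nu\in\mathcal Z$. We must show that $\deg\varphi_\nu\le2$.

*Step 1: an extremal law.* Suppose otherwise. Among laws in $\mathcal Z$ of degree at least $3$, choose a spectrum $\Lambda$ of largest cardinality. Among those with spectrum $\Lambda$, choose $\nu$ of largest degree $n\ge3$.

By (9), for large $\tau$ the law $\nu_{\mathbf t,\tau}$ has degree at least $3$ and spectrum containing $\Lambda$. So $\nu$ is trapped in
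$$E=\Big\{\varphi\in\bigoplus_{\lambda\in\Lambda}\mathcal H_\lambda:\deg\varphi\le n\Big\}.$$
Some component $\psi\in C(\nu)$, with $L\psi=\lambda\psi$, has degree exactly $n$.

*Step 2: the quadratic term.* For $\varphi=t\psi$, the bracket in (11) is
$$c+t\lambda\psi+\tfrac{t^2}2\big[a|\nabla^2\psi|^2+a\beta(\Delta\psi)^2+\nabla\psi\cdot H\nabla\psi\big]+O(t^3).$$
Hence $\mathcal G(t\psi)=t\lambda\nabla\psi-\frac{t^2}2\nabla B+O(t^3)$, where
$$B=\sum_i(\lambda-\kappa_i)(\partial_i\psi)^2-a\big(|\nabla^2\psi|^2+\beta(\Delta\psi)^2\big).$$
The $t^2$ term of (12) gives $L(B/2+X_2)=0$ for some $X_2\in E$. Polynomials annihilated by $L$ are constant, so $\deg B\le n<2n-2$.

Let $w\neq0$ be the top homogeneous part of $\psi$. The part of $B$ of degree $2n-2$ must vanish:

$$\sum_i(\lambda-\kappa_i)(\partial_iw)^2+\beta V\big(|\nabla^2w|^2+\beta(\Delta w)^2\big)\equiv0.\tag{17}$$

*Step 3: (17) fails if $\beta=0$.* In this case each monomial $x^\gamma$ of $w$ satisfies $\sum\gamma_i\kappa_i=\lambda$ and $|\gamma|\ge3$. So $\lambda>\kappa_i$ whenever $\partial_iw\not\equiv0$, contradicting (17).

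*Step 4: (17) fails if $\beta>0$.* The identities following (2) give
$$\pi\nabla L\psi=-\operatorname{div}(P(\pi)\nabla^2\psi)-\nabla\big((\pi a-P(\pi))\Delta\psi\big)+\pi H\nabla\psi.$$
Both $P(\pi)$ and $\pi a-P(\pi)$ are nonnegative and vanish on $\partial\Omega$. Integrating against $\nabla\psi$ gives $\lambda\ge\kappa_1$.

The part of $\psi$ that is odd in $x_i$ has the form $x_iq$, with $q$ a polynomial, and lies in $\mathcal H_\lambda$. By (7),
$$\lambda\int\omega x_i^2q^2=\int\pi x_i^2|\nabla q|^2+\langle x_i,x_iq^2\rangle\ge\kappa_i\int\omega x_i^2q^2.$$
So $\psi$, and hence $w$, is even in every $x_i$ with $\kappa_i>\lambda$.

Evaluate (17) at the first basis vector $e_1$. Every index with $\kappa_i>\lambda$ has $i\ne1$, so $\partial_iw(e_1)=0$ by evenness. All remaining terms are nonnegative, and therefore $\nabla^2w(e_1)=0$.

By Euler's identity, $w$ vanishes at $e_1$ to some order $j\ge3$. Let $w_j$ be its lowest Taylor term there. The first sum in (17) vanishes to order at least $2j-2$. The rest has the nonzero term $\beta V(e_1)(|\nabla^2w_j|^2+\beta(\Delta w_j)^2)$, of order $2j-4$. This contradicts (17). ∎

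### A.7 PROOF OF THEOREM 1

**Part (ii), strongly convex $V$.** Here $\beta=m-1$, so (10) and Lemma 6 give the claim.

**Part (i).** We have $\delta_0\in\mathcal Z$. Lemmas 5 and 6 give $\mathcal Z\subset\overline{\mathcal Q}_m$ with $m=1+\beta\ge1$. It remains to identify $\Phi$ above the level $\pi(0)$.

The density $\rho_\tau=\mathsf J_\tau\delta_0$ is the equilibrium for the potential $V+|x|^2/(2\tau)$. It is also a centered member of $\mathcal Q_m$. So along a ray, where $\rho_\tau>0$, both $h(\rho_\tau)$ and $\Phi_m'(\rho_\tau)$ are strictly decreasing affine functions of $|x|^2$. Hence $h$ is an increasing affine function of $\Phi_m'$ on $(0,\rho_\tau(0)]$.

As $\tau\downarrow0$, we have $\rho_\tau\to\delta_0$, so $\rho_\tau(0)=\max\rho_\tau\to\infty$. Thus $\Phi$ has type $m$.

**Part (ii), $V=0$.** Let $\mathsf J^0$ and $\mathsf J^1$ be the steps for $V=0$ and $V=|x|^2/2$. Let $\mathsf S_r$ be dilation by $r$. Completing the square and scaling give
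$$\mathsf J^1_\tau=\mathsf J^0_{\tau/(1+\tau)}\mathsf S_{1/(1+\tau)},\qquad\mathsf J^0_\tau\mathsf S_r=\mathsf S_r\mathsf J^0_{\tau r^{-2-d(m-1)}}.$$
So the set of all dilates of members of $\mathcal Q$ is $\mathsf J^1$-invariant.

For $\nu$ in this set, the same identities factor the map $\mathbf t\mapsto\nu_{\mathbf t,\tau}$ continuously through $(0,\infty)\times\mathcal Q$. Compact subsets of this product have dimension at most $N+1$. The argument of A.3 therefore gives $\#\Lambda(\nu)\le N+1$. So (10) holds, and Lemma 6 applies.

**Converse.** The family $\mathcal Q_m$ is finite-dimensional and concentrating. It is invariant by Theorem 2, whose proof is independent of the above. ∎

### A.8 PROOF OF THEOREM 2

**Necessity.** Let $\tau\to\infty$ and $\tau\downarrow0$ in (3), as in Anonymous (2027, Theorem 1). Since $\int V\,d\mu$ is constant on fibers, each member $q$ of the section minimizes $\int\Phi$ on its fiber. Moreover,

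$$W_2(q_{S\mu},q_\theta)\le W_2(\mu,q_\theta).\tag{18}$$

Bounded compactly supported densities are $W_2$-dense in each nondegenerate fiber: approximate, then correct the moments by an affine map. So (18) holds for every $\mu$ with positive definite covariance.

*Each member is elliptical.* Perturb $q$ by bounded functions supported in $\{1/k<q<k,\ |x|<k\}$ and orthogonal to polynomials of degree at most two. This shows that $h(q)=p$ a.e. on $\{q>0\}$ for one such polynomial $p$.

Next add mass on a bounded subset of $\{q=0\}$, and compensate its moments on one of the preceding sets. This gives $p\le h(0+)$ a.e. on $\{q=0\}$. Thus $\{q>s\}=\{p>h(s)\}$ up to null sets.

These sets have finite positive measure for small $s$, so $\nabla^2p\prec0$. By elliptical symmetry, the mean of $q$ is the maximizer of $p$, and its covariance is proportional to $(-\nabla^2p)^{-1}$.

*The generator does not depend on scale.* Let $q_\sigma$ be the member with mean zero and covariance $\sigma^2I$. Apply (18) to the $\sigma$-dilate of $q_1$, with reference $q_1$. This gives $W_2^2(q_\sigma,q_1)\le d(\sigma-1)^2$. An optimal pair $X\sim q_1$, $Y\sim q_\sigma$ then has $\mathbb E[X\cdot Y]\ge d\sigma$, so $\mathbb E|Y-\sigma X|^2\le0$. Hence $q_\sigma(\sigma x)=\sigma^{-d}q_1(x)$.

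*The functional equation.* We finish with the scaling argument of Anonymous (2027) and Takatsu (2013, Theorem 4.1). Both $h(q_1)$ and $h(\sigma^{-d}q_1)$ are affine in $|x|^2$ on $\{q_1>0\}$. Therefore
$$h(rs)=\alpha(r)+\gamma(r)h(s)\qquad(r>0,\ 0<s<\operatorname{ess\,sup}q_1),$$
with $\alpha,\gamma$ continuous and $\gamma>0$. Composing this identity at small $s$ gives
$$\gamma(rr')=\gamma(r)\gamma(r'),\qquad\alpha(rr')=\alpha(r)+\gamma(r)\alpha(r').$$
So $\gamma(r)=r^{m-1}$ for some $m$. The function $\alpha$ is a multiple of $r^{m-1}-1$, or of $\log r$ when $m=1$. Fixing $s$ and varying $r$ identifies $h$ on $(0,\infty)$.

Finiteness of $\Phi$ at zero and strict convexity show that $\Phi$ has type $m>0$. The relation $h(q)=p$ then gives the profile defining $\mathcal Q_m$. For $m<1$ this profile decays like $|x|^{-2/(1-m)}$, so its second moment is finite exactly when $m>d/(d+2)$.

**Sufficiency.** For such $m$, each $q\in\mathcal Q_m$ is admissible. It has a quadratic polynomial $p$ with $\Phi(\rho)\ge\Phi(q)+p\,(\rho-q)$ pointwise. On the fiber of $q$, the last term integrates to zero, so $q$ minimizes the energy there.

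Gelbrich (1990) shows that $W_2$ between two laws is at least $W_2$ between the Gaussians with the same means and covariances, with equality within one elliptical family. This gives (18). Adding the energy and transport inequalities gives (3). ∎
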